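# A $d^3\log d$ Lower Bound for the Quasi Monte Carlo Kalman Filter with Box–Muller Halton Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasi Monte Carlo Kalman filter of Zhang (2020) computes Gaussian moments from $G$ Halton points passed through the Box–Muller transform. We study how $G$ must grow with the state dimension $d$ when the points are unscrambled and neighboring coordinates are paired. For $G$ at least the largest Halton base, the eigenvalue distribution of the sample covariance has the correct limit if and only if $G/(d^3\log d)\to\infty$. With the inverse normal transform, $G/(d^2\log d)\to\infty$ is enough. Between these two scales, almost all Box–Muller eigenvalues settle at a wrong value, about $0.951$, and symmetric whitening makes the points non-Gaussian. We draw two conclusions for the filter. First, suppose the measurement is linear and invertible, with a bounded ratio of measurement noise to state noise. Then for large $d$ and every $2\le G\le c\,d^3\log d$, the first update returns a covariance matrix with a negative eigenvalue. Second, consider a stable isotropic linear Gaussian model, with symmetric square roots and $G$ at least the largest base. There a positivity-preserving version of the filter approaches the Kalman filter, per coordinate and uniformly in time, exactly when $G/(d^3\log d)\to\infty$.

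**Keywords:** Quasi Monte Carlo Kalman filter, Halton sequence, Box–Muller transform, gaps between primes

**JEL codes:** C15, C32, C63

## 1 Introduction

Many nonlinear extensions of the Kalman filter keep its two-step recursion and replace the exact moments by numerical integrals against a Gaussian density. Ito and Xiong (2000) describe this class of filters, and Guo and Wang (2006) evaluate the integrals by quasi Monte Carlo. Zhang (2020) develops the Quasi Monte Carlo Kalman filter (QMCKF) for economic models. That algorithm takes $G$ Halton points (Halton, 1960) and makes them Gaussian with the transform of Box and Muller (1958). Its stability proof requires $G$ to be large enough, and its error bound is a constant times the discrepancy of the points. Neither result says how large $G$ must be when the state has $d$ coordinates.

Halton points have a known weakness in high dimension. Two coordinates with nearby large bases move together for a long time, so their joint projection fills the square slowly. Morokoff and Caflisch (1994) and Kocis and Whiten (1997) describe this effect, and Chi, Mascagni and Warnock (2005) analyze the resulting correlation. For a typical pair of neighboring bases it ends after about $d^2\log d$ points. Tang (2025) gives sufficient conditions for Halton integration in growing dimension, using discrepancy bounds that are exponential in $d$. Owen and Pan (2023) bound the variance after scrambling.

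There is also a debate about the transform. Neave (1973) showed that Box–Muller interacts badly with some congruential generators, and inversion of the normal distribution function is often advised for low-discrepancy sequences. Ökten and Göncü (2011) argue, from error bounds in fixed dimension and from experiments, that Box–Muller is a sound alternative. We know of no earlier result that separates the two transforms by the number of points they need.

In this paper we show that, on Halton points, Box–Muller costs an extra factor of $d$. The transform multiplies functions of two coordinates with bases $a<b$. The product contains a slow oscillation of frequency $1/a-1/b$, which carries about 4.9 percent of the variance. After $d^2\log d$ points these oscillations begin to complete their cycles, so that a typical pair, inspected alone, has nearly the right moments. However, about $d/2$ of these frequencies crowd into an interval of length of order $1/(d^2\log d)$. Telling them apart takes $d$ times as many points. Until then, the variance they carry is concentrated in a few directions.

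Crowding gives the lower bound. To show that its order is exact, including the logarithm, we must show that the frequencies are not much more clustered than their number forces them to be. This is a statement about quadruples of primes near a curve, and we prove it unconditionally with Selberg's sieve.

Section 2 describes the points and the filter. Section 3 finds the spectrum of the sample covariance, and Section 4 applies it to the filter. Section 5 discusses the scope of the results, and Section 6 concludes. All proofs are in Appendix A.

## 2 The filter and its points

### 2.1 Examples

Write $e(x)=\exp(2\pi ix)$ and $\ell(u)=-\log(u(1-u))$. We consider transforms that act on two uniform coordinates at a time.

**Assumption 1**

The map $T:(0,1)^2\to\mathbb R^2$ is continuous, sends the uniform law to $\mathcal N(0,I_2)$, and satisfies $|T(u,v)|\le C(\ell(u)+\ell(v))$.

Call a nonzero $h\in\mathbb Z^2$ *slow* if $h_1+h_2=0$, and *fast* otherwise. The slow part of the Fourier series of $T$ and its covariance are

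$$\bar T(u,v)=\int_0^1T(\{u+x\},\{v+x\})\,dx,\qquad B=\iint\bar T\,\bar T^{\top}du\,dv,$$

where braces denote fractional parts. Let $\beta_1,\beta_2\in[0,1]$ be the eigenvalues of $B$.

**Example 1 (Box–Muller)**

Identify $\mathbb R^2$ with $\mathbb C$ and put $T(u,v)=r(u)e(v)$, where $r(u)=\sqrt{-2\log u}$. Then

$$\bar T(u,v)=c_*e(v-u),\qquad c_*=\int_0^1r(u)e(u)\,du,\qquad B=\beta I_2,\qquad\beta=|c_*|^2/2.$$

Since $r$ is decreasing,

$$\operatorname{Im}c_*=\int_0^{1/2}\big(r(u)-r(u+\tfrac12)\big)\sin(2\pi u)\,du>0,$$

so $\beta>0$. Bessel's inequality gives $2|c_*|^2\le2-\pi/2$. Expanding $e(u)$ in powers of $u$ gives

$$\beta=\frac1{16\pi}\Big|\sum_{n\ge1}\frac{(2\pi i)^n}{n!\sqrt n}\Big|^2\approx0.049 .$$

**Example 2 (Inversion)**

Put $T(u,v)=(\Phi^{-1}(u),\Phi^{-1}(v))$. Then $\bar T=0$ and $B=0$.

### 2.2 The Model

The state has even dimension $d=2k$, and

$$X_{t+1}=F(X_t)+\varepsilon_t,\qquad Z_t=H(X_t)+\eta_t .\tag{1}$$

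The noises are independent and Gaussian, with mean zero and positive definite covariances $\Sigma_\varepsilon$ and $\Sigma_\eta$.

Let $p_1<p_2<\cdots$ be the primes. If $n=\sum_in_ip^i$ in base $p$, its radical inverse is $\rho_p(n)=\sum_in_ip^{-i-1}$. Put $a_j=p_{2j-1}$ and $b_j=p_{2j}$. The points $\xi(1),\dots,\xi(G)\in\mathbb R^d$ consist of the pairs

$$\xi_j(n)=T\big(\rho_{a_j}(n),\rho_{b_j}(n)\big),\qquad j=1,\dots,k.$$

Zhang (2020) does not specify a pairing, so we use the usual one. The index $n=0$ is omitted because both transforms are infinite there.

Let $\langle\cdot\rangle$ denote the average over $n=1,\dots,G$, and define

$$m=\langle\xi\rangle,\qquad\Omega=\langle(\xi-m)(\xi-m)^{\top}\rangle .$$

Let $\mu$ be the empirical distribution of the $d$ eigenvalues of $\Omega$. Exact integration would give the point mass $\delta_1$. Our two scales are

$$G_1=d^2\log d,\qquad G_2=d^3\log d .$$

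Limits are taken along arbitrary sequences of pairs $(d,G)$ with $d\to\infty$, and convergence of $\mu$ means weak convergence.

### 2.3 Algorithm

All sample moments below use the divisor $G$.

**Algorithm 1: QMCKF (Zhang, 2020, Algorithm 1)**

- Step 1: Choose $R$ with $RR^{\top}=P_{t-1}$ and put $x(n)=\bar X_{t-1}+R\xi(n)$. Let $\bar X_t^-$ and $P_t^--\Sigma_\varepsilon$ be the sample mean and covariance of $F(x(n))$.
- Step 2: Choose $R$ with $RR^{\top}=P_t^-$ and put $x^-(n)=\bar X_t^-+R\xi(n)$. Let $\bar Z_t$ and $S_t-\Sigma_\eta$ be the sample mean and covariance of $H(x^-(n))$. Let $C_t$ be the sample cross covariance of $x^-(n)$ and $H(x^-(n))$.
- Step 3: Put $K_t=C_tS_t^{-1}$, $\ \bar X_t=\bar X_t^-+K_t(Z_t-\bar Z_t)$ and $P_t=P_t^--K_tS_tK_t^{\top}$.

Step 3 combines $P_t^-$ with sample moments, so $P_t$ need not be positive semidefinite. We therefore also study the natural repair.

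**Algorithm 2: Positivity-preserving QMCKF**

- Run Algorithm 1, but in Step 3 replace $\bar X_t^-$ and $P_t^-$ by the sample mean and covariance of $x^-(n)$.

Here $P_t$ is a Schur complement of a positive semidefinite matrix, so it is always positive semidefinite.

## 3 Spectrum of the points

### 3.1 Frequencies

Write $Y=p_d$ and $L=\log Y$. By the prime number theorem, $d\sim Y/L$, $G_1\sim Y^2/L$ and $G_2\sim Y^3/L^2$. We first replace each pair by a trigonometric polynomial in $n$.

**Lemma 1**

Under Assumption 1, let $G\ge Y$. Then $\langle|\xi_j|^2\rangle$ is bounded uniformly in $j$, $d$ and $G$. For each $\epsilon>0$ there are a number $a_*$ and an $\mathbb R^2$-valued trigonometric polynomial $\tau$ without constant term, both depending only on $T$ and $\epsilon$, such that $\|T-\tau\|_{L^2}\le\epsilon$ and

$$\big\langle|\xi_j(n)-\tau(n/a_j,n/b_j)|^2\big\rangle\le\epsilon^2\quad\text{whenever }a_j\ge a_* .$$

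The frequencies that occur are

$$\theta_{j,h}=\frac{h_1}{a_j}+\frac{h_2}{b_j}=\frac{h_1+h_2}{b_j}+h_1f_j,\qquad f_j=\frac1{a_j}-\frac1{b_j}.$$

For $A\ge2$, define

$$J_A=\{j\le k:\ a_j\ge Y/A,\ \ L/A\le b_j-a_j\le AL\}.$$

For fixed $A$ and $h$, and large $d$, we have uniformly in $j\in J_A$

$$|\theta_{j,h}|\asymp1/Y\ \text{ if $h$ is fast},\qquad|\theta_{j,h}|\asymp1/G_1\ \text{ if $h$ is slow}.\tag{2}$$

**Lemma 2**

$\liminf_{d\to\infty}|J_A|/k\ge1-O(1/A)$.

The next lemma is the main arithmetic step. Its bound is proportional to $\delta$ and loses no logarithm.

**Lemma 3**

Fix $A$. Fix $h,h'$ that are either both fast, in which case put $\Gamma=G_1$, or both slow, in which case put $\Gamma=G_2$. There is a constant $C=C(A,h,h')$ with the following property. For each $\delta\in(0,1)$ and all sufficiently large $d$,

$$\sup_{x\in\mathbb R}\#\big\{(j,l)\in J_A^2:\ j\ne l,\ |\theta_{j,h}-\theta_{l,h'}-x|\le\delta/\Gamma\big\}\le C\delta d .$$

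Let $\Xi$ be the $G\times d$ matrix with rows $\xi(n)^{\top}/\sqrt G$. We write $\|\cdot\|_2$ for the Frobenius norm divided by $\sqrt d$, and $\|\cdot\|_1$ for the sum of singular values divided by $d$. A sequence of matrices is *thin* if it is the sum of one with rank $o(d)$ and one with $\|\cdot\|_2=o(1)$.

**Proposition 1**

Under Assumption 1, let $G\ge Y$ and $\epsilon\in(0,1/2)$. There are $G\times d$ matrices $U$ and $V$ with the following properties. Here $x\approx0$ means $\limsup|x|\le C\epsilon$, with $C$ depending only on $T$.

(a) $\|\Xi-U-V\|_2\approx0$.

(b) $U$ is thin if $G=o(G_1)$, and $V$ is thin if $G=o(G_2)$.

(c) If $G/G_1\to\infty$, then $U$ has bounded operator norm, $|m|^2/d\to0$, $\|V\|_2^2-\frac12\operatorname{tr}B\approx0$, and

$$\|U^{\top}U-I_k\otimes(I_2-B)\|_1\approx0,\qquad\|\Omega-I_k\otimes(I_2-B)-V^{\top}V\|_1\approx0 .$$

(d) If $G/G_2\to\infty$, then $\|V^{\top}V-I_k\otimes B\|_1\approx0$.

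### 3.2 Three regimes

**Theorem 1**

Under Assumption 1, let $G\ge p_d$.

(i) If $G=o(G_1)$, then $\mu\to\delta_0$.

(ii) If $G/G_1\to\infty$ and $G=o(G_2)$, then $\mu\to\frac12(\delta_{1-\beta_1}+\delta_{1-\beta_2})$.

(iii) If $G/G_2\to\infty$, or if $B=0$ and $G/G_1\to\infty$, then $\mu\to\delta_1$.

(iv) If $B\ne0$ and $G=O(G_2)$, then $\delta_1$ is not a limit point of $\mu$.

Thus the threshold is cubic exactly for the transforms with a nonzero slow part. For Box–Muller, the limit in (ii) is the point mass at $1-\beta\approx0.951$. The missing variance appears in a small number of large eigenvalues.

**Theorem 2**

Let $T$ be the Box–Muller transform.

(a) There is $c>0$ such that $\lambda_{\max}(\Omega)\ge cG_2/G$ whenever $d\ge1/c$ and $G\ge G_1/c$.

(b) For every $\Lambda$ there is $c_\Lambda>0$ such that $\lambda_{\max}(\Omega)>\Lambda$ whenever $d\ge1/c_\Lambda$ and $2\le G\le c_\Lambda G_2$.

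### 3.3 Moment matching

One might try to remove the defect by whitening the points, that is, by using

$$\xi^*(n)=\Omega^{-1/2}(\xi(n)-m).$$

We take the symmetric root, and the pseudo-inverse if $\Omega$ is singular. Whitening moves the error from the covariance to the shape of the distribution.

**Theorem 3**

Let $T$ be the Box–Muller transform. There is an absolute constant $r_0>0$ such that, if $G/G_1\to\infty$ and $G=o(G_2)$,

$$\frac1k\sum_{j=1}^k\big\langle\mathbf 1\{|\xi_j^*(n)|\le r_0\}\big\rangle\to0 .$$

A standard normal pair falls in this disc with probability $1-e^{-r_0^2/2}>0$.

## 4 Simulation size of the filter

The lower bound for Algorithm 1 allows any state equation.

**Theorem 4**

For every $\varrho>0$ there is $c>0$ with the following property. In (1), let $F$ be arbitrary, and let $H$ be an invertible matrix with

$$H^{-1}\Sigma_\eta H^{-\top}\le\varrho\,\Sigma_\varepsilon .$$

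Run Algorithm 1 with the Box–Muller transform. If $d\ge1/c$ and $2\le G\le c\,d^3\log d$, then $P_1$ has a negative eigenvalue. This holds for every initial mean and covariance, every observation, and every choice of square roots.

In this range the algorithm cannot begin its second period.

For Algorithm 2 we obtain matching bounds. Consider

$$X_{t+1}=\varphi X_t+\varepsilon_t,\quad Z_t=X_t+\eta_t,\quad\Sigma_\varepsilon=\sigma_\varepsilon^2I,\quad\Sigma_\eta=\sigma_\eta^2I,\quad X_0\sim\mathcal N(x_0,\sigma_0^2I),\tag{3}$$

where $|\varphi|<1$ and the variances do not depend on $d$. This includes $d$ independent copies of the benchmark in Zhang (2020, Section 6.1). Let $\hat X_t$ be the Kalman estimate, and put

$$\mathcal E_t=d^{-1}E|\bar X_t-\hat X_t|^2 .$$

Since $\hat X_t$ is the conditional mean, $\mathcal E_t$ is the excess mean square error per coordinate.

**Theorem 5**

Under Assumption 1, run Algorithm 2 on (3) from the true initial moments, with symmetric square roots and $G\ge p_d$.

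(a) Let $B\ne0$, as for Box–Muller. If $G/G_2\to\infty$, then $\sup_t\mathcal E_t\to0$. If $G=O(G_2)$, then $\liminf\,\inf_{t\ge1}\mathcal E_t>0$.

(b) Let $B=0$, as for inversion. If $G/G_1\to\infty$, then $\sup_t\mathcal E_t\to0$. If $G=o(G_1)$, then $\liminf\,\inf_{t\ge1}\mathcal E_t>0$.

## 5 Examples and discussions

Table 1 compares the limits of $\mu$. Its last row is the classical fact that the sample covariance of independent normal draws is consistent when $G/d\to\infty$ (Vershynin, 2018).

**Table 1: Limit of the eigenvalue distribution**

| Points | $G\sim d^{3/2}$ | $G\sim d^{5/2}$ | $G\sim d^{7/2}$ |
|---|---|---|---|
| Halton, Box–Muller | $\delta_0$ | $\delta_{1-\beta}$ | $\delta_1$ |
| Halton, inversion | $\delta_0$ | $\delta_1$ | $\delta_1$ |
| Independent normal | $\delta_1$ | $\delta_1$ | $\delta_1$ |

When $\Omega$ is invertible, whitening makes the filter exact for linear models. It does not repair nonlinear ones. Start from $\mathcal N(0,I)$ with $R=I$. Let both coordinates of the $j$-th pair of $F(x)$ equal $\chi(x_{2j-1},x_{2j})$, where $\chi\ge0$ is a nonzero smooth function supported in the disc of Theorem 3. The true predicted mean is the same positive constant in every coordinate. In regime (ii), the whitened prediction, averaged over coordinates, tends to zero.

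Random shifts do not remove regime (ii) either. If each Halton coordinate receives an independent uniform shift modulo one, parts (i)–(iii) of Theorem 1 hold in probability. Indeed, the shifts multiply the Fourier coefficients in the proof of Proposition 1 by numbers of modulus one, which changes none of its estimates. Part (a) then holds in mean square, because each shifted point is uniform.

Our results do not cover scrambled Halton points, Sobol' points or other pairings of the coordinates.

## 6 Conclusion

With standard Halton points and the Box–Muller transform, a general guarantee for the QMCKF cannot hold with $o(d^3\log d)$ points. For the positivity-preserving filter in model (3) this threshold is exact, and inversion lowers it by a factor of $d$.

For the unmodified Algorithm 1 we prove only the lower bound. That algorithm is sensitive to a single large eigenvalue, so its threshold may be higher. Locating it would require control of the tightest cluster of the frequencies $f_j$, whereas Lemma 3 controls typical spacings.

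## A Proof

We use three standard tools.

**(LS) Large sieve** (Montgomery and Vaughan, 1974). If the numbers $\theta_i$ are at least $\Delta$ apart modulo one, then

$$\Big|\Big\langle\big|\sum_iz_ie(n\theta_i)\big|^2\Big\rangle-\sum_i|z_i|^2\Big|\le\frac1{\Delta G}\sum_i|z_i|^2 .$$

**(S) Selberg's sieve** (Halberstam and Richert, 1974, Chapters 3–4). Let $s\in\{1,2\}$, and take a cube of $N^s$ points in $\mathbb Z^s$. Let $2\le z\le N^{1/10}$. For each prime $p\le z$, remove a set of residue classes in $(\mathbb Z/p\mathbb Z)^s$ of density $\omega_p\le4/p$. Then at most $CN^s\prod_{p\le z}(1-\omega_p)$ points remain, where $C$ is absolute.

To obtain this form, note that either some $\omega_p=1$ or all $\omega_p\le8/9$. The remainder for a squarefree modulus $q\le z^2$ is $O(qN^{s-1})$. Selberg's error term is therefore $O(N^{s-1}z^6)$, which the main term absorbs.

**(M) Perturbation of singular values** (Weyl's inequalities and Mirsky, 1960). Let $\chi:[0,\infty)\to[0,1]$ be nondecreasing and 1-Lipschitz. Adding $E$ to a $G\times d$ matrix changes the average of $\chi$ over its $d$ singular values by at most $\min(\|E\|_2,\operatorname{rank}(E)/d)$. Also, the ordered eigenvalues of two symmetric $d\times d$ matrices differ on average by at most the $\|\cdot\|_1$ distance between the matrices.

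### A.1 Proof of lemmas

#### A.1.1 Proof of Lemma 1

We first show that $\langle\ell(\rho_p(n))^4\rangle\le C$ for every prime $p\le G$. If $n\equiv i\pmod p$ with $1\le i<p$, then $\rho_p(n)\ge i/p$, and each residue occurs at most $2G/p$ times. If $p^s$ exactly divides $n$, then $\rho_p(n)\ge p^{-s-1}$. Hence

$$\langle\log^4\rho_p(n)\rangle\le2\int_0^1\log^4u\,du+\sum_{s\ge1}\frac{(s+1)^4\log^4p}{p^s}\le C .$$

The bound for $1-\rho_p(n)$ is the same. It uses $1-\rho_p(n)\ge(p-1-i)/p$ for residues $i\le p-2$, and $1-\rho_p(n)\ge p^{-s-1}$ when $p^s$ exactly divides $n+1$. The first assertion of the lemma follows.

Put $w=\ell(u)+\ell(v)$. Take a continuous cutoff $0\le\chi\le1$, compactly supported in the open square, that equals one on $\{w\le M\}$. Then $|T-\chi T|^2\le Cw^4/M^2$. Both the integral of this error and its average over the points are $O(M^{-2})$.

The function $\chi T$ is continuous on the torus, so it is a uniform limit of trigonometric polynomials $\tau$. Since $T$ has mean zero, the constant term of $\tau$ is at most $\|T-\tau\|_{L^2}$ and may be dropped. Finally, $\rho_p(n)$ is within $1/p$ of $n/p$ modulo one. Evaluating $\tau$ at $(n/a_j,n/b_j)$ therefore adds an error $O_\tau(1/a_j)$. ∎

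#### A.1.2 Proof of Lemma 2

At most $(1/A+o(1))k$ indices have $a_j<Y/A$. The gaps $b_j-a_j$ sum to at most $Y$, so at most $Y/(AL)$ of them exceed $AL$.

Put $\sigma(g)=\sum_{q\mid g}1/q$, so that $\sum_{g\le x}\sigma(g)\le2x$. Let $\nu_p(g)$ be 1 if $p\mid g$ and 2 otherwise. Mertens' theorem gives

$$\prod_{p\le z}\big(1-\nu_p(g)/p\big)=O\big(\sigma(g)/\log^2z\big).\tag{4}$$

By (S), there are $O(\sigma(g)Y/L^2)$ primes $a\le Y$ for which $a+g$ is prime. Summing over $g<L/A$ gives $O(d/A)$. ∎

#### A.1.3 Proof of Lemma 3

Implied constants may depend on $A,h,h'$, but not on $\delta$ or $x$. Fix integers $g,g'\in[L/A,AL]$, and put

$$\psi(a)=\frac{h_1}a+\frac{h_2}{a+g},\qquad\tilde\psi(a')=\frac{h_1'}{a'}+\frac{h_2'}{a'+g'} .$$

Call $(a,a')\in[Y/A,Y]^2$ a *solution* if $a,a+g,a',a'+g'$ are four distinct primes and $|\psi(a)-\tilde\psi(a')-x|\le\delta/\Gamma$. We show that the number of solutions is

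$$O\big(\delta\,\sigma(g)\sigma(g')\,Y/L^3\big).\tag{5}$$

Summing (5) over $g$ and $g'$ gives $O(\delta Y/L)=O(\delta d)$, as required.

*Step 1: Reduction to rational lines.* On $[Y/A,Y]$ we have

$$|\psi'|\asymp\frac1{L\Gamma},\qquad|\psi''|=O\Big(\frac1{L\Gamma Y}\Big),$$

and likewise for $\tilde\psi$. In the fast case, the leading term of $\psi'$ is $-(h_1+h_2)/a^2$. In the slow case, $\psi(a)=h_1g/(a(a+g))$.

Let $N=\lfloor Y^{1/5}\rfloor$, and cover the range of $a$ by $O(Y/N^2)$ intervals of length $N^2$. Suppose one interval contains a solution $(a_0,a_0')$. Every solution with $a$ in this interval has $|a'-a_0'|=O(N^2)$. Taylor's formula then gives

$$a'-a_0'-\alpha(a-a_0)=O(\delta L+N^4/Y)=O(\delta L),$$

where $\alpha=\psi'(a_0)/\tilde\psi'(a_0')$ and $|\alpha|\asymp1$.

By Dirichlet's theorem there are coprime integers $u,v$ with $1\le v\le N$ and $|v\alpha-u|\le1/N$. In particular, $u\ne0$ and $|u|=O(N)$. Cover the interval by $O(N/v)$ pieces of length $vN$. On one piece, the integer

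$$t=va'-ua=v(a'-\alpha a)+(v\alpha-u)a$$

varies by $O(v\delta L)$ over the solutions. It thus lies in a set $I$ of consecutive integers, which we may choose with $v\delta L\le|I|=O(v\delta L)$.

Take integers $u_*,v_*$ with $vu_*-uv_*=1$. Then

$$(a,a')=(v_*t+vn,\ u_*t+un)\tag{6}$$

is a bijection of $\mathbb Z^2$, and also a bijection modulo every prime. For fixed $t$, the piece confines $n$ to $N+1$ consecutive integers.

*Step 2: Sieving one line.* Let $\omega_p(t)$ be the proportion of residues $n$ modulo $p$ for which $p$ divides $a(a+g)a'(a'+g')$. Suppose $t$ comes from a solution, and put

$$D_t=uvgg'\,t\,(t-ug)(t+vg')(t+vg'-ug).$$

If one of the last four factors vanished, then $v$ times one of $a',a'+g'$ would equal $u$ times one of $a,a+g$. The four primes are distinct, so $a$ or $a+g$ would divide $v$. This is impossible because $v\le N<Y/A$. Hence $1\le|D_t|\le Y^{O(1)}$.

For $p\le N$, none of the four linear forms in $n$ vanishes identically modulo $p$, so $\omega_p(t)\le4/p$. If $p\nmid D_t$, their roots are distinct and $\omega_p(t)=4/p$.

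Put $y=L^{1/20}$. Since $D_t$ has $O(L)$ prime factors,

$$\sum_{p\mid D_t,\ p>y}\frac1p\le\sum_{y<p\le L}\frac1p+O(1)=O(1).$$

Apply (S) with $s=1$ and $z=N^{1/10}$, and use Mertens' theorem for the primes in $(y,z]$. The number of solutions in the piece with this value of $t$ is

$$O\Big(N\,\frac{\log^4y}{L^4}\prod_{p\le y}\big(1-\omega_p(t)\big)\Big).\tag{7}$$

The bound is trivially true for values of $t$ that come from no solution.

*Step 3: Averaging over the lines.* By the Chinese remainder theorem, the product in (7) is the density of those $n\in\mathbb Z$ for which none of the four forms has a prime factor $p\le y$. Tile $I\times\mathbb Z$ by squares of side $|I|$. For large $d$ we have $y\le|I|^{1/10}$, so (S) applies to each square with $s=2$ and $z=y$.

By (6), the density of pairs $(t,n)$ that survive modulo $p$ is $(1-\nu_p(g)/p)(1-\nu_p(g')/p)$. Using (4), we get

$$\sum_{t\in I}\prod_{p\le y}\big(1-\omega_p(t)\big)=O\big(|I|\,\sigma(g)\sigma(g')/\log^4y\big).$$

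A piece of length $vN$ therefore contains $O(vN\delta\sigma(g)\sigma(g')/L^3)$ solutions. The lengths of all the pieces sum to $O(Y)$, which proves (5). ∎

### A.2 Proof of Proposition 1

Take $\tau$ from Lemma 1 and split it into its fast and slow terms, $\tau=\tau_f+\tau_s$. By Parseval's identity, these are within $\epsilon$ in $L^2$ of $T-\bar T$ and $\bar T$ respectively. Hence

$$\iint\tau_f\tau_f^{\top}=I_2-B+O(\epsilon),\qquad\iint\tau_s\tau_s^{\top}=B+O(\epsilon).\tag{8}$$

By Lemma 2, choose $A$ so that $|J_A|\ge(1-\epsilon^2)k$ for large $d$. Apply Lemma 3 with $x=0$ to the finitely many pairs $h,h'$ of the same type that occur in $\tau$, and delete every index that belongs to a close pair. For a small enough fixed $\delta$, this leaves a set $J\subset J_A$ with $|J|\ge(1-2\epsilon^2)k$. Among the frequencies $\theta_{j,h}$ with $j\in J$ and $h$ occurring in $\tau$,

- the fast ones are at least $\delta/G_1$ apart;
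- the slow ones are at least $\delta/G_2$ apart.

Two frequencies with the same $j$ are covered by (2), since $\theta_{j,h}-\theta_{j,h'}=\theta_{j,h-h'}$. They are at least a constant times $1/G_1$ apart. All the frequencies tend to zero, so these separations also hold modulo one.

For $j\in J$, let the $j$-th pairs of columns of $U$ and $V$ have rows

$$\tau_f(n/a_j,n/b_j)^{\top}/\sqrt G\quad\text{and}\quad\tau_s(n/a_j,n/b_j)^{\top}/\sqrt G$$

respectively. Let all other columns be zero. Part (a) follows from Lemma 1.

For (b), note that by (2) each entry of $\sqrt G\,U$ changes by $O(1/Y)$ from one row to the next. Make the rows constant on consecutive blocks of length $\lceil\gamma Y\rceil$. The error in $\|\cdot\|_2$ is $O(\gamma)$, and the new matrix has rank at most $1+G/(\gamma Y)$. If $G=o(G_1)=o(dY)$, letting $\gamma\to0$ slowly shows that $U$ is thin. For $V$, replace $Y$ by $G_1$ and use $G_2=dG_1$.

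For (c), (LS) gives, uniformly in $z=(z_j)\in(\mathbb R^2)^k$,

$$|Uz|^2=(1+o(1))\sum_{j\in J}z_j^{\top}\Big(\iint\tau_f\tau_f^{\top}\Big)z_j .$$

With (8), this proves the assertions about $U$. Applying (LS) to one column of $V$ at a time gives the assertion about $\|V\|_2^2$.

A fast and a slow frequency are at least a constant times $1/Y$ apart. Summing geometric series shows that each entry of $U^{\top}V$ is $O(Y/G)=o(1/d)$, so its operator norm tends to zero. In the same way, the column means of $\sqrt G(U+V)$ are $O(G_1/G)$. By (a), $|m|/\sqrt d\approx0$. Since $m$ does not depend on $\epsilon$, it follows that $|m|^2/d\to0$. The last assertion of (c) now follows from (a), the identity $\Omega=\Xi^{\top}\Xi-mm^{\top}$, and the inequality $\|E^{\top}E'\|_1\le\|E\|_2\|E'\|_2$.

For (d), apply (LS) to all the slow frequencies at once and use (8). ∎

### A.3 Proof of theorems

Let $\Xi_0$ have rows $(\xi(n)-m)^{\top}/\sqrt G$. Then $\Omega=\Xi_0^{\top}\Xi_0$, and $\Xi-\Xi_0$ has rank at most one.

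#### A.3.1 Proof of Theorem 1

In case (i), both $U$ and $V$ are thin. In case (ii), $V$ is thin and $U^{\top}U$ is described by Proposition 1(c). Both conclusions follow from Proposition 1(a) and (M) on letting $\epsilon\to0$. In case (iii), parts (c) and (d) of the proposition give $\|\Omega-I\|_1\to0$. When $B=0$, part (c) alone suffices, because $\|V^{\top}V\|_1=\|V\|_2^2\approx0$.

For (iv), suppose $\mu\to\delta_1$ along a subsequence. By (i) and (ii), we may assume that either $G/G_1$ or $G/G_2$ has a finite positive limit.

*Case 1: $G/G_1$ has a finite positive limit.* Choose $\gamma_d\to0$, with $\gamma_d\ge d^{-1/10}$, so that at most $\gamma_d^2d$ eigenvalues of $\Omega$ lie outside $[1-\gamma_d,1+\gamma_d]$. Put $d'=2\lceil\gamma_dd/2\rceil$. The leading $d'\times d'$ block of $\Omega$ is the sample covariance for the pair $(d',G)$. By Cauchy interlacing, only $o(d')$ of its eigenvalues lie outside that interval. But $(d',G)$ is in regime (ii), whose limit is not $\delta_1$. This is a contradiction.

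*Case 2: $G/G_2$ has a finite positive limit.* Proposition 1(c) gives $d^{-1}\operatorname{tr}\Omega\to1$. Therefore

$$\|\Omega-I\|_1=2\int(1-\lambda)_+\,d\mu+d^{-1}\operatorname{tr}\Omega-1\to0,$$

and so, for every $\epsilon$,

$$\|V^{\top}V-I_k\otimes B\|_1\approx0 .\tag{9}$$

We contradict (9) by finding many correlated pairs of indices. The function

$$W(x)=\sum_{s\ne0}|\hat T(s,-s)|^2e(sx)$$

is real, continuous and periodic. It has mean zero, and $W(0)=\operatorname{tr}B>0$. Choose an integer $M\ge3$ such that $W\ge W(0)/2$ on $[-1/M,1/M]$. Fix $A_0$ with $|J_{A_0}|\ge k/2$.

By (2), $Gf_j=O(d)$ for $j\in J_{A_0}$. Sort these indices by the two integers $\lfloor Gf_j/D\rfloor$ and $\lfloor M\{Gf_j\}\rfloor$. For a large constant $D$ there are at most $k/4$ classes. Matching indices within classes gives at least $k/8$ disjoint pairs $(j,l)$. For each of them, $y=G(f_j-f_l)$ satisfies $|y|\le D$ and $\operatorname{dist}(y,\mathbb Z)\le1/M$.

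Apply Lemma 3 with $h=h'=(1,-1)$ and $x=i/G$, for each integer $|i|\le D+1$. For a small constant $\delta_0>0$, at least $k/16$ of our pairs also have $\operatorname{dist}(y,\mathbb Z)\ge\delta_0$. Since $W$ integrates to zero over whole periods, these pairs satisfy

$$\Big|\int_0^1W(yx)\,dx\Big|\ge\gamma:=\frac{W(0)\delta_0}{2D}.$$

The constant $\gamma$ does not depend on $\epsilon$.

All but $2\epsilon^2k$ of these pairs lie in $J^2$. For such a pair, the trace of the $(j,l)$ block of $V^{\top}V$ is

$$\sum_{s,s'}\hat\tau(s,-s)\cdot\overline{\hat\tau(s',-s')}\;\big\langle e\big(n(sf_j-s'f_l)\big)\big\rangle .$$

The terms with $s\ne s'$ are $O(G_1/G)=o(1)$, by (2) and $|f_j-f_l|\le D/G$. The terms with $s=s'$ are Riemann sums. The trace is therefore $\int_0^1W(yx)\,dx+O(\epsilon)+o(1)$, uniformly over the pairs.

The pairs are disjoint, so a matrix with $\pm I_2$ in these blocks and zeros elsewhere has operator norm one. Testing against it gives

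$$\|V^{\top}V-I_k\otimes B\|_1\ge\big(\tfrac1{32}-\epsilon^2\big)\big(\gamma-O(\epsilon)-o(1)\big).$$

For small $\epsilon$ this contradicts (9). ∎

#### A.3.2 Proof of Theorem 2

(a) Fix $A$ with $|J_A|\ge k/2$, and take $\tau$ from Lemma 1 with $\epsilon=\sqrt\beta/10$. Note that $|\hat T(1,-1)|=\sqrt\beta$.

For $j\in J_A$, let $s_j$ be an integer nearest to $Gf_j$. When $d$ and $G/G_1$ exceed a large constant, (2) gives $1\le s_j<G$ and $s_j=O(G/G_1)$. We have $|\langle e(n(f_j-s_j/G))\rangle|\ge2/\pi$. Every other frequency of $\tau$ at index $j$ is at least a constant times $1/G_1$ away from $s_j/G$. Thus

$$\big|\langle\xi_j(n)e(-ns_j/G)\rangle\big|\ge\frac2\pi\cdot\frac9{10}\sqrt\beta-\frac{\sqrt\beta}{10}-O(G_1/G)\ge\frac{\sqrt\beta}3 .$$

Some value $s$ is shared by at least a constant times $dG_1/G=G_2/G$ indices. The function $e(-ns/G)$ has average zero and modulus one. By the Cauchy–Schwarz inequality,

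$$\lambda_{\max}(\Omega)\ge\big|\langle\xi(n)e(-ns/G)\rangle\big|^2\ge cG_2/G .$$

(b) If the claim fails, there is a sequence with $d\to\infty$, $2\le G=o(G_2)$ and $\lambda_{\max}(\Omega)\le\Lambda$. Passing to a subsequence, either $G\to\infty$ or $G$ is bounded.

If $G\to\infty$, put $d'=\min(d,2\lfloor G^{2/5}/2\rfloor)$. Then $d'\to\infty$, $G/G_1(d')\to\infty$ and $G_2(d')/G\to\infty$. By (a), the largest eigenvalue of the leading $d'\times d'$ block diverges.

If $G$ is bounded, note that for $j\ge2$,

$$|\xi_j(1)-\xi_j(2)|\ge r(1/a_j)-r(2/a_j)\ge\frac{\log2}{\sqrt{2L}}.$$

Hence $\lambda_{\max}(\Omega)\ge|\xi(1)-\xi(2)|^2/(2G)\to\infty$. Both cases are contradictions. ∎

#### A.3.3 Proof of Theorem 3

The whitened matrix $\Xi^*=\Xi_0\Omega^{-1/2}$ has operator norm at most one. By Theorem 1(ii), there is a spectral projection $\Pi$ of $\Omega$, of rank $d-o(d)$, on whose range all eigenvalues are $1-\beta+o(1)$. Consequently,

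$$\big\|\sqrt{1-\beta}\;\Xi^*-\Xi_0\Pi\big\|_2\to0 .$$

By Proposition 1(c), we have $\|\Xi_0-\Xi\|_2\to0$ and $\|U(I-\Pi)\|_2\to0$. The same part gives

$$\|V\Pi\|_2^2\le d^{-1}\big|\operatorname{tr}\big(\Pi(\Omega-(1-\beta)I)\big)\big|+\|\Omega-(1-\beta)I-V^{\top}V\|_1\approx0 .$$

With Proposition 1(a), this yields $\limsup\|\sqrt{1-\beta}\,\Xi^*-(\Xi-V)\|_2=O(\sqrt\epsilon)$.

Let $\bar\Xi$ be defined like $\Xi$, with $\bar T$ in place of $T$. The function $\bar T-\tau_s$ is a trigonometric polynomial of $L^2$ norm at most $\epsilon$. Apply (LS) at each $j\in J$, and use the boundedness of $\bar T$ for $j\notin J$. This gives $\|V-\bar\Xi\|_2\approx0$. Since $\epsilon$ is arbitrary,

$$\big\|\sqrt{1-\beta}\;\Xi^*-(\Xi-\bar\Xi)\big\|_2\to0 .\tag{10}$$

Now $|T(u,v)-\bar T(u,v)|=|r(u)-c_*e(-u)|$. This function is continuous on $(0,1]$ and tends to infinity at zero. If it vanished, we would have $e(u)=c_*/|c_*|$ and $r(u)=|c_*|<1$. But $\operatorname{Im}c_*>0$ forces $u<1/2$, where $r(u)>1$. So its minimum is a positive number, which we call $2r_0$. The theorem follows from (10) and Markov's inequality. ∎

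#### A.3.4 Proof of Theorem 4

Let $R$ be the root chosen in Step 2 at $t=1$. Whatever $F$ is, $RR^{\top}=P_1^-\ge\Sigma_\varepsilon$. Hence $R$ is invertible, and

$$0<Q:=R^{-1}H^{-1}\Sigma_\eta H^{-\top}R^{-\top}\le\varrho I .$$

Step 2 gives $C_1=R\Omega R^{\top}H^{\top}$ and $S_1=HR(\Omega+Q)R^{\top}H^{\top}$. Therefore

$$P_1=R\big[I-\Omega(\Omega+Q)^{-1}\Omega\big]R^{\top}\le R\big[I-\Omega^2(\Omega+\varrho I)^{-1}\big]R^{\top}.$$

The last bracket has a negative eigenvalue when $\lambda_{\max}(\Omega)>1+\varrho$. Apply Theorem 2(b) with $\Lambda=1+\varrho$. ∎

#### A.3.5 Proof of Theorem 5

Constants depend only on $\varphi$ and the three variances.

*Step 1: The gain.* By induction, $P_t^-=\pi_t^-(\Omega)$, $K_t=\kappa_t(\Omega)$ and $P_t=\pi_t(\Omega)$. The scalar functions of $\lambda\ge0$ are defined by $\pi_0=\sigma_0^2$ and

$$\pi_t^-=\varphi^2\lambda\pi_{t-1}+\sigma_\varepsilon^2,\qquad s_t=\lambda\pi_t^-,\qquad\kappa_t=\frac{s_t}{s_t+\sigma_\eta^2},\qquad\pi_t=\sigma_\eta^2\kappa_t .$$

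The Kalman gain is $\kappa_t(1)$. We claim that, uniformly in $t\ge1$ and $\lambda\ge0$,

$$|\kappa_t(\lambda)-\kappa_t(1)|\asymp\min(1,|\lambda-1|).\tag{11}$$

The functions $\pi_t$ are uniformly bounded and, by induction, nondecreasing. Thus $s_t(1)$ stays in a compact subset of $(0,\infty)$, and $s_t(\lambda)/\lambda$ is nondecreasing. So $s_t(\lambda)\ge\lambda s_t(1)$ for $\lambda\ge1$, and the reverse holds for $\lambda\le1$. This gives the lower bound in (11).

For $\lambda\le2$,

$$|\pi_t(\lambda)-\pi_t(1)|\le|s_t(\lambda)-s_t(1)|\le\varphi^2|\pi_{t-1}(\lambda)-\pi_{t-1}(1)|+C|\lambda-1| .$$

Iterating gives the upper bound. For $\lambda>2$ it follows from $0\le\kappa_t\le1$.

*Step 2: The mean.* Put $\Delta_t=\bar X_t-\hat X_t$ and $\zeta_t=Z_t-\varphi\hat X_{t-1}$. The innovation $\zeta_t$ is independent of the earlier observations. It has mean zero and covariance $(s_t(1)+\sigma_\eta^2)I$. Subtracting the two recursions gives $\Delta_0=0$ and

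$$\Delta_t=\varphi(I-K_t)\Delta_{t-1}+(I-K_t)\big(\varphi P_{t-1}^{1/2}+(P_t^-)^{1/2}\big)m+\big(K_t-\kappa_t(1)I\big)\zeta_t .$$

The matrix multiplying $m$ has bounded operator norm. Indeed, $\pi_t^-$ is bounded for $\lambda\le1$, while for $\lambda\ge1$ we have

$$(1-\kappa_t)\sqrt{\pi_t^-}\le\frac{\sigma_\eta^2\sqrt{s_t}}{s_t+\sigma_\eta^2}\le\frac{\sigma_\eta}2 .$$

Put $\mathcal D=\int\min(1,|\lambda-1|^2)\,d\mu$. By (11), the last term of the recursion has mean square of order $d\,\mathcal D$, and it is orthogonal to the other two terms. Also, $\varphi(I-K_t)$ has operator norm at most $|\varphi|<1$. It follows that

$$c\,\mathcal D\le\mathcal E_t\le C\big(\mathcal D+|m|^2/d\big)\qquad\text{for all }t\ge1 .$$

Finally, $\mathcal D\to0$ if and only if $\mu\to\delta_1$, and $|m|^2/d\to0$ when $G/G_1\to\infty$. Both parts now follow from Theorem 1. ∎
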